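\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}
\title{Local boundary stabilization of nonlinear multi-dimensional discrete-velocity kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear discrete-velocity kinetic models in a bounded Lipschitz domain of any dimension, near a bounded steady state that may be large and non-uniform. The inflow is controlled on an arbitrary part of the boundary and is held at its steady value elsewhere. We prove that if the linearization is stabilizable in $L^2$, then its linear-quadratic optimal control is bounded in $L^\infty$ and, used as a sampled feedback, stabilizes the nonlinear model locally and exponentially in $L^\infty$. The converse holds, with the same decay rates, in a class of domains that contains all convex and all polyhedral ones. If the linearization is also detectable, outflow measurements suffice. Consequently, in a model without static particles every bounded steady state can be locally stabilized at any rate by controlling and measuring only the velocities in a half-space. For the coplanar model we show that the control laws of Yang and Yong stabilize the nonlinear system locally, whereas their general $L^2$ rule does not guarantee this.
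\end{abstract}

\section{Introduction}
Discrete-velocity models describe a gas whose particles have finitely many velocities \cite{Gatignol,PI}. They are semilinear hyperbolic systems, in which free transport is coupled through a quadratic collision term. This paper asks when a steady flow of such a gas can be stabilized by regulating the inflow at the boundary.

In one space dimension, nonlinear hyperbolic systems can be stabilized locally by Lyapunov functionals \cite{BC} and, for general source terms, by backstepping \cite{Hu2016,Hu2019}. In several dimensions most results are linear. Lyapunov functionals were constructed in \cite{HT,YY24}, backstepping was extended to collinear velocities in \cite{Bel}, and optimal boundary control was studied in $L^2$ in \cite{YangT}. For discrete-velocity models without static particles, Yang and Yong \cite{YY} found a rule for boundary conditions under which the linearization at a uniform steady state decays in $L^2$; see \cite{YYnum} for a discrete counterpart. They named two remaining problems: the nonlinear system and non-uniform steady states.

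The collision term is not controlled by the $L^2$-norm, and the two usual remedies are not available. The first is to work in a Sobolev algebra. In this way Yang \cite{YangQ} recently proved nonlinear stability for multi-dimensional quasilinear systems with strict Lyapunov inequalities and non-characteristic boundary. But for a discrete-velocity model in dimension $d\geq2$, every smooth bounded domain has characteristic boundary points. The second is the $L^2$--$L^\infty$ method of Guo \cite{Guo} for the Boltzmann equation. It converts an integral over velocities into an integral over positions, and so needs a continuum of velocities. Nonlinear results for discrete models include stability in the whole space \cite{Kawashima}, boundary value problems on an interval \cite{NS}, and the existence of steady states in the plane \cite{AN}. We know of no earlier nonlinear stabilization theorem for general models in multi-dimensional bounded domains.

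We solve both problems for perturbations that are small in the sup norm, when the uncontrolled inflow is held at its steady value. Theorem \ref{T1} shows that, at any bounded steady state and for any placement of the valves, $L^2$-stabilizability of the linearization implies sup-norm stabilizability of the nonlinear model by a sampled feedback. Under a mild condition on the domain the two properties are equivalent. No Lyapunov inequality, regularity or compatibility condition is needed. Theorem \ref{T2} replaces the state by outflow measurements when the linearization is detectable. Theorem \ref{T3} verifies both hypotheses when the velocities in a half-space are controlled and measured, provided that static particles are absent or damped. The feedback has to be chosen with care: Theorem \ref{T6} gives a law that obeys the rule of \cite{YY} and makes the nonlinear system unstable. A dependence of stability on the norm is known in other hyperbolic settings \cite{CN,YangQ}.

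The main tool is a pointwise estimate for operators built from integrals along characteristics (Lemma \ref{L2}). A lower bound for such an operator in $L^2$ is inherited by its restrictions to almost all affine slices of space-time. Every characteristic that leaves a slice produces an average over a slice of one more dimension. One can therefore descend from the whole space to a point. The estimate is of the type of Wiener's lemma for localized matrices and integral operators \cite{ABK,Sun,Tessera}, but our kernels are singular measures. The ordering by subspaces is borrowed from $N$-body spectral theory \cite{ABG}, and the exponential weights from \cite{CT}.

Section II sets up the control problem. Section III states and proves the general results. Section IV treats the coplanar model, and Section V lists what remains open. Well-posedness on bounded time intervals is proved in the Appendix.

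\section{Preliminaries}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outward normal $\mathbf n$, and let $u_1,\dots,u_n\in\R^d$. We consider
\begin{equation}\label{model}
\partial_t\tilde f_k+u_k\cdot\nabla_x\tilde f_k=Q_k(\tilde f),\qquad k=1,\dots,n,
\end{equation}
with $Q\in C^2(\R^n;\R^n)$. The main example is the binary collision term
\begin{equation}\label{binary}
Q_k(\tilde f)=\sum_{ijl}\big(A_{ij}^{kl}\tilde f_i\tilde f_j-A_{kl}^{ij}\tilde f_k\tilde f_l\big),\qquad A_{ij}^{kl}=A_{kl}^{ij}=A_{lk}^{ij}\geq0 .
\end{equation}
An index $k$ is \emph{static} if $u_k=0$, and \emph{moving} otherwise. Put
$$
e_k=(1,u_k)\in\R^{1+d},\qquad D_k=\partial_t+u_k\cdot\nabla_x,\qquad \Gamma_k^\pm=\{x\in\partial\Omega:\ \pm u_k\cdot\mathbf n(x)>0\},
$$
and write $\cO_T=(0,T)\times\Omega$ and $\cO=\cO_\infty$. The inflow $f^-$ and the outflow $f^+$ of a function $f$ consist of the traces of $f_k$ on $\Gamma_k^-$ and $\Gamma_k^+$. These sets carry the measure $|u_k\cdot\mathbf n|\,d\sigma$. We write $\|\cdot\|_p$ for the $L^p$-norm of a function over its whole domain.

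A \emph{steady state} is any $F\in L^\infty(\Omega;\R^n)$ with $u_k\cdot\nabla F_k=Q_k(F)$ for all $k$. Set $B(x)=Q'(F(x))$ and $(Df)_k=D_kf_k$. The deviation $f=\tilde f-F$ solves
\begin{equation}\label{NL}
Df=Bf+N(x,f),\qquad f(0)=f_0,\qquad f^-=b,
\end{equation}
where $N(x,0)=0$ and, for bounded arguments,
\begin{equation}\label{quad}
|N(x,f)-N(x,g)|\leq C(|f|+|g|)|f-g| .
\end{equation}
The linearization, with a source $h$, is
\begin{equation}\label{LIN}
Df=Bf+h,\qquad f(0)=f_0,\qquad f^-=b .
\end{equation}

Solutions are understood along characteristics. Let $\tau_k(x)$ and $\ell_k(x)$ be the first times $s>0$ at which $x-su_k$ and $x+su_k$ leave $\Omega$; both are infinite for a static index. For a moving index, almost every line parallel to $u_k$ meets $\partial\Omega$ transversally in finitely many points. Hence $\Omega$ is, up to a null set, the disjoint union of the \emph{chords} $\{x+su_k:0<s<\ell_k(x)\}$, $x\in\Gamma_k^-$, and in these coordinates Lebesgue measure is $|u_k\cdot\mathbf n|\,d\sigma\,ds$. For $z=(t,x)$ and $\tau=\tau_k(x)$ define
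\begin{gather*}
(Jf_0)_k(z)=1_{t<\tau}\,e^{-t}f_{0,k}(x-tu_k),\qquad (Eb)_k(z)=1_{t>\tau}\,e^{-\tau}b_k(z-\tau e_k),\\
(G\phi)_k(z)=\int_0^{\min(t,\tau)}e^{-s}\phi_k(z-se_k)\,ds .
\end{gather*}
These operators invert $D+I$, so (\ref{LIN}) means
\begin{equation}\label{mild}
Mf=Jf_0+Eb+Gh,\qquad M:=I-G(B+I).
\end{equation}
The same formulas at $x\in\Gamma_k^+$ give the outflow, and we write $G^+\phi$ for the outflow of $G\phi$. The adjoint of $G$ is
\begin{equation}\label{adj}
(G^*\phi)_k(z)=\int_0^{\ell_k(x)}e^{-s}\phi_k(z+se_k)\,ds ,
\end{equation}
and $E^*\phi$ is the same expression at $x\in\Gamma_k^-$.

\begin{lemma}\label{L1}
Let $T<\infty$.

(i) For $p\in\{2,\infty\}$ and data in $L^p$, problem (\ref{LIN}) has a unique solution $f\in C([0,T];L^2(\Omega))$, and
$$
\sup_{t\leq T}\|f(t)\|_p+\|f^+\|_p\leq C_T(\|f_0\|_p+\|b\|_p+\|h\|_p).
$$

(ii) If $\|f_0\|_\infty+\|b\|_\infty$ is small, (\ref{NL}) has a unique bounded solution on $[0,T]$. This solution and its outflow differ from those of (\ref{LIN}) with $h=0$ by at most $C_T(\|f_0\|_\infty+\|b\|_\infty)^2$ in the sup norm.
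\end{lemma}

We now fix measurable subsets of the $\Gamma_k^-$, the \emph{valves}, and of the $\Gamma_k^+$, the \emph{monitors}. Any of them may be empty. Let $\chi^-$ and $\chi^+$ denote multiplication by their indicator functions. A \emph{control} is an inflow $b=v$ with $v=\chi^-v$, and the \emph{output} is $y=\chi^+f^+$.

Let $\nu\geq0$. The linearization is \emph{$\nu$-stabilizable} if every $f_0\in L^2(\Omega)$ admits a control such that the solution of (\ref{LIN}) with $h=0$ has finite cost
\begin{equation}\label{cost}
\|e^{\nu t}f\|_2^2+\|e^{\nu t}v\|_2^2
\end{equation}
on $(0,\infty)$. The cost then has a unique minimizer, which is linear in $f_0$. We denote the optimal control by $Kf_0$ and the optimal state by $S(t)f_0$. The linearization is \emph{$\nu$-detectable} if the solutions of (\ref{LIN}) on $(0,T)$ with $f_0=0$ and $b=0$ satisfy
\begin{equation}\label{det}
\|e^{\nu t}f\|_2\leq C(\|e^{\nu t}h\|_2+\|e^{\nu t}y\|_2)
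\end{equation}
with $C$ independent of $T$. Multiplying $f,b,h$ by $e^{\nu t}$ replaces $B$ by $B+\nu I$. In the linear arguments we may therefore take $\nu=0$.

The following condition is used only for the converse part of Theorem \ref{T1}. It holds for convex domains and for polyhedra.
\begin{assumption}\label{A1}
There is an integer $n_0$ such that every line parallel to a non-zero velocity meets $\Omega$ in at most $n_0$ intervals.
\end{assumption}

\section{Main results}
We say that a choice of controls \emph{stabilizes (\ref{NL}) faster than $\nu$} if there are $\nu'>\nu$ and $\varepsilon,C>0$ such that, whenever $\|f_0\|_\infty\leq\varepsilon$, the solution is global and
\begin{equation}\label{decay}
\|f(t)\|_\infty+\|f^-(t)\|_\infty\leq Ce^{-\nu't}\|f_0\|_\infty\qquad\text{for a.e. }t>0 .
\end{equation}
If $F$ is bounded below by a positive constant and $\varepsilon$ is small, the densities $F+f$ then stay positive.

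\begin{theorem}\label{T1}
Let $F$ be a steady state and $\nu\geq0$. Consider the following statements.
\begin{itemize}
\item[(a)] The linearization is $\nu$-stabilizable.
\item[(b)] There is a bounded linear map $K$ from $L^\infty(\Omega)$ to the bounded controls such that, for every sampling period $T>0$, the feedback
\begin{equation}\label{law}
v(jT+s)=\big(Kf(jT)\big)(s),\qquad 0<s<T,\quad j=0,1,\dots,
\end{equation}
stabilizes (\ref{NL}) faster than $\nu$.
\item[(c)] Some choice of controls, depending on $f_0$ in any way, stabilizes (\ref{NL}) faster than $\nu$.
\end{itemize}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c), and in the first implication $K$ is the optimal control operator. If Assumption \ref{A1} holds, or if there are no valves, the three statements are equivalent.
\end{theorem}

Without valves, the theorem says that a steady state with fixed inflow is locally exponentially stable in $L^\infty$ exactly when its linearization is exponentially stable in $L^2$.

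\begin{theorem}\label{T2}
Suppose that the linearization is $\nu$-stabilizable and $\nu$-detectable. For $T>0$ let $Yg$ be the output on $(0,T)$ of the optimal linear trajectory starting from $g$. For every large $T$ there is a linear operator $L$, bounded in the sup norms, such that the output feedback
\begin{equation}\label{olaw}
v(jT+s)=(Kg_j)(s),\qquad g_{j+1}=S(T)g_j+L\big(y(jT+\cdot)|_{(0,T)}-Yg_j\big),\qquad g_0=0,
\end{equation}
stabilizes (\ref{NL}) faster than $\nu$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\theta\in\R^d$ be orthogonal to no non-zero velocity. For each $k$ with $\theta\cdot u_k>0$, let the valves cover $\Gamma_k^-$ and the monitors cover $\Gamma_k^+$. If there are static indices, assume that for some $\beta>0$
\begin{equation}\label{static}
\xi^TB(x)\xi\leq-(\nu+\beta)|\xi|^2\quad\text{for a.e. $x$ and all $\xi$ supported on the static indices.}
\end{equation}
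Then the linearization is $\nu$-stabilizable and $\nu$-detectable. In particular, if no velocity is zero, then (\ref{olaw}) locally stabilizes every steady state of (\ref{model}) at any prescribed rate.
\end{theorem}

The proofs rest on four lemmas. In the first, functions are defined on $\R^{1+d}$ and vanish outside their original domains. A \emph{line operator} of direction $e_k$ has the form
$$
(H\phi)(z)=\int_\R\kappa(z,s)\phi(z+se_k)\,ds,\qquad|\kappa(z,s)|\leq C_0e^{-|s|},
$$
where $\kappa$ is a measurable, possibly rectangular, matrix. It is bounded on every $L^p$. Adjoints of line operators are line operators, and so are their products with bounded matrix functions. A \emph{chain operator} $P$ is the sum of a bounded matrix function $P_0$ and finitely many finite products of line operators.

For $I\subset\{1,\dots,n\}$ put $V_I=\operatorname{span}\{e_k:k\in I\}$. Given $p$ and $\delta>0$, we associate with each subspace $V\subset\R^{1+d}$ the slice average
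$$
m_V\phi(z)=\Big(\int_Ve^{-\delta|w|}|\phi(z+w)|^p\,dw\Big)^{1/p},\qquad m_{\{0\}}\phi=|\phi| .
$$

\begin{lemma}\label{L2}
Let $p\in\{1,2\}$, let $\mathcal U\subset\R^{1+d}$ be measurable, and let $P$ be a chain operator such that $\|P\phi\|_p\geq c\|\phi\|_p$ on $L^p(\mathcal U)$ for some $c>0$. There is $\delta\in(0,\frac12]$ such that, for every subspace $V$ and every $\phi\in L^r(\mathcal U)$ with $p\leq r\leq\infty$,
\begin{equation}\label{point}
m_V\phi\leq C_V\sum_Im_{V+V_I}(P\phi)\qquad\text{a.e.}
\end{equation}
In particular, for these $\phi$, for $p\leq q\leq\infty$ and for $\gamma=\delta/4$,
\begin{equation}\label{cons}
\|\phi\|_q\leq C\|P\phi\|_q,\qquad\|e^{\gamma t}\phi\|_\infty\leq C\|e^{\gamma t}P\phi\|_\infty .
\end{equation}
The constants depend on $P$ and $\mathcal U$ only through $c$, $C_0$, the velocities, the sizes of the matrices, and the number and lengths of the products.
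\end{lemma}

\begin{proof}
We take $\delta|e_k|\leq\frac12$ for all $k$. Let $P_V$ be the sum of $P_0$ and of those products whose directions all lie in $V$.

\textbf{Step 1: $P_V$ is bounded below.} After halving $c$, the hypothesis holds for complex functions. Choose $\xi\perp V$ with $\xi\cdot e_k\neq0$ for all $e_k\notin V$. This is possible because $V^\perp$ is not a finite union of proper subspaces. If $H$ has direction $e_k$, then $e^{-i\lambda\xi\cdot z}He^{i\lambda\xi\cdot z}$ has kernel $\kappa(z,s)e^{i\lambda s\xi\cdot e_k}$. For $e_k\in V$ this operator is $H$. For $e_k\notin V$ it tends to zero strongly in $L^p$ as $\lambda\to\infty$, by the Riemann--Lebesgue lemma in $s$ and dominated convergence in $z$. All these operators are uniformly bounded, so $e^{-i\lambda\xi\cdot z}Pe^{i\lambda\xi\cdot z}\to P_V$ strongly. Multiplication by $e^{i\lambda\xi\cdot z}$ preserves norms and supports. Hence
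$$
\|P_V\phi\|_p\geq c\|\phi\|_p,\qquad\phi\in L^p(\mathcal U).
$$

\textbf{Step 2: localization on a slice.} Write $z=z'+z''$ with $z'\in V$ and $z''\in V^\perp$. Fix $w_0\in V$ and put $\rho(z)=e^{-\delta|z'-w_0|/p}$. The kernels of $\rho H\rho^{-1}$ and $H$ differ by at most $C_0e^{-|s|}(e^{\delta|e_k||s|}-1)$, whose integral is $O(\delta)$. So we can fix $\delta$, independently of $V$ and $w_0$, such that $\rho P_V\rho^{-1}-P_V$ has norm at most $c/2$ on $L^p$.

Let $\eta(z'')$ be the indicator function of a bounded measurable subset of $V^\perp$. It commutes with $P_V$, and $\eta\rho\phi\in L^p(\mathcal U)$ by H\"older's inequality. Step 1 gives
$$
\tfrac c2\|\eta\rho\phi\|_p\leq\|\rho P_V\rho^{-1}(\eta\rho\phi)\|_p=\|\eta\rho P_V\phi\|_p .
$$
Since $\eta$ is arbitrary, the same inequality holds for the integrals over $z''+V$, for almost every $z''$. Since $w_0$ is arbitrary too, Fubini's theorem yields
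\begin{equation}\label{slice}
m_V\phi\leq\tfrac2c\,m_V(P_V\phi)\qquad\text{a.e.}
\end{equation}

\textbf{Step 3: the effect of a line operator.} If $H$ has direction $e=e_k$, then
\begin{equation}\label{gain}
m_V(H\phi)\leq C\,m_{V+\R e}\,\phi\qquad\text{a.e.}
\end{equation}
Indeed, by H\"older's inequality and $\delta|e|\leq\frac12$,
$$
m_V(H\phi)(z)^p\leq C\int_V\!\int_\R e^{-\delta|w|-|s|}|\phi(z+w+se)|^p\,ds\,dw
\leq C\int_\R\!\int_Ve^{-|s|/2}e^{-\delta|w+se|}|\phi(z+w+se)|^p\,dw\,ds .
$$
If $e\in V$, translate $w$ and integrate in $s$. If $e\notin V$, discard $e^{-|s|/2}$ and use the linear bijection $(w,s)\mapsto w+se$ onto $V+\R e$.

\textbf{Step 4: descent.} Each product in $P-P_V$ has a direction outside $V$. Insert $P_V\phi=P\phi-(P-P_V)\phi$ in (\ref{slice}) and apply (\ref{gain}) to the factors one after another. This gives
$$
m_V\phi\leq C\,m_V(P\phi)+C\sum_{I:\,V_I\not\subset V}m_{V+V_I}\phi .
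$$
The subspaces in the last sum are strictly larger than $V$, and the sum is empty if $V$ contains every $e_k$. Thus (\ref{point}) follows by downward induction on $\dim V$.

Finally, $\|m_W\psi\|_q\leq C\|\psi\|_q$ for $q\geq p$, by Minkowski's inequality in $L^{q/p}$. Also $\|e^{\gamma t}m_W\psi\|_\infty\leq C\|e^{\gamma t}\psi\|_\infty$, because $p\gamma<\delta$. Hence (\ref{point}) with $V=\{0\}$ gives (\ref{cons}).
\end{proof}

We shall apply this lemma to the optimality system of (\ref{cost}). Define
$$
\cA(f,v)=Mf-E\chi^-v,\qquad\cA^*\phi=(M^*\phi,\,-\chi^-E^*\phi).
$$
The controlled linear system with $h=0$ reads $\cA(f,v)=Jf_0$.

\begin{lemma}\label{L3}
Let $(p,p')=(2,2)$ or $(1,\infty)$, and let $\mu>0$. Suppose that every $f_0\in L^{p'}(\Omega)$ admits a pair $Z=(f,v)$ with $\cA Z=Jf_0$ and $\|e^{\mu t}Z\|_{p'}\leq C\|f_0\|_{p'}$. Then $\|\phi\|_p\leq C\|\cA^*\phi\|_p$ for all $\phi\in L^p(\cO)$.
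\end{lemma}

\begin{proof}
Let $\vartheta_s$ delay a function by the time $s$, with value zero for $t<s$. It commutes with $\cA$. By (\ref{adj}),
$$
\langle(G^*\phi)(s),f_0\rangle=\langle\phi,\vartheta_sJf_0\rangle=\langle\cA^*\phi,\vartheta_sZ\rangle .
$$
Taking the supremum over $\|f_0\|_{p'}\leq1$, we get
$$
\|(G^*\phi)(s)\|_p^p\leq C\int_s^\infty e^{-p\mu(t-s)}\|(\cA^*\phi)(t)\|_p^p\,dt .
$$
Integration in $s$ gives $\|G^*\phi\|_p\leq C\|\cA^*\phi\|_p$. It remains to use $\phi=M^*\phi+(B+I)^TG^*\phi$.
\end{proof}

\begin{lemma}\label{L4}
If the linearization is $\nu$-stabilizable, then $S(t)$ is a semigroup, and there are $\gamma,C>0$ such that
$$
\sup_{t\geq0}e^{(\nu+\gamma)t}\|S(t)f_0\|_\infty+\|e^{(\nu+\gamma)t}Kf_0\|_\infty\leq C\|f_0\|_\infty .
$$
Moreover, the linearization is $0$-stabilizable if and only if $\cA$ maps $L^2$ onto $L^2(\cO)$.
\end{lemma}

\begin{proof}
Take $\nu=0$. If $\cA$ is onto, the linearization is clearly $0$-stabilizable. Assume from now on that it is $0$-stabilizable. The optimal pair $Z=(S(\cdot)f_0,Kf_0)$ is the solution of $\cA Z=Jf_0$ that is orthogonal to $\ker\cA$. The map $f_0\mapsto Z$ has a closed graph, so $\|Z\|_2\leq C\|f_0\|_2$.

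We first repeat a standard argument of linear-quadratic theory \cite{CZ}. The part of $Z$ after time $t$ is optimal for the initial state $S(t)f_0$, since otherwise it could be replaced by a cheaper one. Hence $S(t)$ is a strongly continuous semigroup on $L^2(\Omega)$ whose orbits are square integrable. By Datko's theorem \cite{Datko}, such a semigroup is exponentially stable. Thus, for some $\mu>0$,
$$
\|1_{(t,\infty)}Z\|_2\leq C\|S(t)f_0\|_2\leq Ce^{-2\mu t}\|f_0\|_2 ,
$$
and so $\|e^{\mu t}Z\|_2\leq C\|f_0\|_2$. By Lemma \ref{L3}, $\cA^*$ is bounded below on $L^2(\cO)$. Therefore $\cA$ is onto, the operator
$$
P=\cA\cA^*=MM^*+E\chi^-E^*
$$
is invertible on $L^2(\cO)$, and $Z=\cA^*\phi$ with $P\phi=Jf_0$.

Now $G$ is a sum of line operators. So is $E\chi^-E^*$: if $x_*=x-\tau u_k$ is the entry point of the chord through $x$, then
$$
(E\chi^-E^*\phi)_k(z)=1_{t>\tau}\,\chi_k^-(x_*)\int_0^{\ell_k(x_*)}e^{-\tau-s}\phi_k\big(z+(s-\tau)e_k\big)\,ds .
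$$
Hence $P$ is a chain operator. Since $|Jf_0|\leq Ce^{-t}\|f_0\|_\infty$, Lemma \ref{L2} gives $|\phi|\leq Ce^{-\gamma t}\|f_0\|_\infty$. By (\ref{adj}) the same bound holds for $Z=\cA^*\phi$. It holds for $S(t)f_0$ at every $t$, by continuity in $L^2$.
\end{proof}

The last lemma concerns the least-squares estimate of the state. On $L^2(\cO_T)$ define
$$
\cC\psi=\big(\psi-(B+I)G\psi,\ \chi^+G^+\psi\big).
$$
The function $f=G\psi$ solves (\ref{LIN}) with $f_0=0$, $b=0$ and $(h,y)=\cC\psi$. Moreover $\psi=h+(B+I)f$. Thus $0$-detectability implies
\begin{equation}\label{Clow}
\|\psi\|_2\leq C\|\cC\psi\|_2,\qquad\text{with $C$ independent of $T$.}
\end{equation}

\begin{lemma}\label{L5}
If the linearization is $\nu$-detectable, there are $\gamma,C>0$ with the following property. For each $T\geq1$ there is a linear operator $L$, bounded in the sup norms, such that the solutions of (\ref{LIN}) on $(0,T)$ with $b=0$ and $h=0$ satisfy
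$$
\|f(T)-Ly\|_\infty\leq Ce^{-(\nu+\gamma)T}\|f_0\|_\infty .
$$
\end{lemma}

\begin{proof}
Take $\nu=0$. The operator $(G^+)^*$ carries a boundary value backwards along its characteristic, with the factor $e^{-\ell_k(x)}$. As in the last proof, $(G^+)^*\chi^+G^+$ is therefore a sum of line operators with $C_0=1$. So $\cC^*\cC$ is a chain operator. By (\ref{Clow}) it is invertible on $L^2(\cO_T)$, and Lemma \ref{L2} applies to it with constants independent of $T$. Set
$$
\hat\psi=(\cC^*\cC)^{-1}\cC^*(0,y),\qquad Ly=(G\hat\psi)(T).
$$
By (\ref{cons}), $L$ is bounded in the sup norms.

Let $\zeta(t)=\min(t,1)$. Then $\zeta f=G\psi$ with $\psi=(B+I)\zeta f+\zeta'f$, and $\cC\psi=(\zeta'f,\zeta y)$. Hence
$$
\cC^*\cC(\psi-\hat\psi)=\cC^*\big(\zeta'f,(\zeta-1)y\big).
$$
The right-hand side vanishes for $t>1$, because $\cC^*$ only uses values at the same or later times. It is bounded by $C\|f_0\|_\infty$, by Lemma \ref{L1} on $[0,1]$. So (\ref{cons}) gives $|\psi-\hat\psi|\leq Ce^{-\gamma t}\|f_0\|_\infty$. Since $\gamma<1$ and $f(T)-Ly=(G(\psi-\hat\psi))(T)$, the lemma follows.
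\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
We use an elementary fact. Suppose that $X_{j+1}=\mathcal MX_j+O(\|X_j\|^2)$ near the origin of a Banach space, and that the spectral radius of $\mathcal M$ is less than $r<1$. Then $\|X_j\|\leq Cr^j\|X_0\|$ for small $X_0$. This is immediate in an equivalent norm for which $\|\mathcal M\|<r$.

Assume (a). By Lemmas \ref{L1} and \ref{L4}, the law (\ref{law}) gives
$$
f((j+1)T)=S(T)f(jT)+O(\|f(jT)\|_\infty^2)\quad\text{in }L^\infty(\Omega).
$$
By Lemma \ref{L4}, the spectral radius of $S(T)$ on $L^\infty(\Omega)$ is at most $e^{-(\nu+\gamma)T}$. Hence $\|f(jT)\|_\infty\leq Ce^{-(\nu+\gamma/2)jT}\|f_0\|_\infty$ for small $f_0$. Lemma \ref{L1} bounds the solution between the sampling times, which proves (b). Clearly (b) implies (c).

Assume (c), and let $f_0\in L^\infty(\Omega)$. For small $\eta>0$, let $Z_\eta$ be the nonlinear solution and control that belong to the initial value $\eta f_0$. Then
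$$
|Z_\eta/\eta|\leq Ce^{-\nu't}\|f_0\|_\infty,\qquad\cA(Z_\eta/\eta)=Jf_0+O(\eta)\quad\text{in }L^\infty .
$$
The operator $\cA$ is weak-$*$ continuous, since $\cA^*$ is bounded on $L^1$. A weak-$*$ limit point as $\eta\to0$ is therefore a pair $Z$ with
\begin{equation}\label{lininf}
\cA Z=Jf_0,\qquad|Z|\leq Ce^{-\nu't}\|f_0\|_\infty .
\end{equation}
We now reduce to $\nu=0$ and apply Lemma \ref{L3} with $\mu=\nu'-\nu$:
\begin{equation}\label{L1low}
\|\phi\|_1\leq C(\|M^*\phi\|_1+\|\chi^-E^*\phi\|_1).
\end{equation}

To use Lemma \ref{L2}, we turn the boundary term into a function on $\R^{1+d}$. Number the chords on each line parallel to $u_k$ in their order along the line. For $j\leq n_0$ put
$$
(R\phi)_{k,j}\big((t,x)+se_k\big)=(\chi^-E^*\phi)_k(t,x),\qquad t>0,\quad0<s<1,
$$
where $x$ is the entry point of a $j$-th chord, and put $(R\phi)_{k,j}=0$ elsewhere. Without valves, take $R=0$. Each line has at most one $j$-th entry point, so this parametrization is injective, with volume element $|u_k\cdot\mathbf n|\,dt\,d\sigma\,ds$. Thus $\|R\phi\|_p$ is equivalent to $\|\chi^-E^*\phi\|_p$ for $p=1,2$. By (\ref{adj}), each component of $R$ is a line operator whose kernel is bounded and has bounded support in $s$.

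By (\ref{L1low}), the chain operator $(M^*,R)$ is bounded below on $L^1(\cO)$. Lemma \ref{L2}, with $p=1$ and $q=r=2$, shows that it is bounded below on $L^2(\cO)$. Hence so is $\cA^*$. Therefore $\cA$ is onto, and (a) holds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Take $L$ from Lemma \ref{L5} and put $r_j=f(jT)-g_j$. Let $S_0(t)r$ and $Y_0r$ be the state and output of the uncontrolled linear system starting from $r$. On the $j$-th period, the linear solution with initial value $f(jT)$ and control $Kg_j$ is $S(s)g_j+S_0(s)r_j$. By Lemma \ref{L1},
$$
\begin{pmatrix}g_{j+1}\\ r_{j+1}\end{pmatrix}=\begin{pmatrix}S(T)&LY_0\\0&S_0(T)-LY_0\end{pmatrix}\begin{pmatrix}g_j\\ r_j\end{pmatrix}+O(\|g_j\|_\infty^2+\|r_j\|_\infty^2).
$$
For large $T$, both diagonal entries have spectral radius less than $e^{-\nu T}$ on $L^\infty(\Omega)$, by Lemmas \ref{L4} and \ref{L5}. We conclude as in the proof of Theorem \ref{T1}.
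\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
We use a Carleman estimate with a piecewise linear phase, in the manner of \cite{MY}. Take $\nu=0$, and take $\beta=1$ if there are no static indices. Scale $\theta$ so that $|\theta\cdot u_k|\geq1$ for all moving $k$. Let $f$ solve (\ref{LIN}) with $f_0=0$ and $b=0$, and extend $f,h,y$ by zero to $t<0$. Write $f'$ and $f''$ for the moving and static components of $f$. Put $a=\sup_\Omega|\theta\cdot x|$ and $t_0=T-4a-2$. For $\lambda\geq2\beta$ let
$$
\rho(t,x)=\begin{cases}e^{\lambda\theta\cdot x+\beta(t-t_0)},&t\leq t_0,\\ e^{\lambda\theta\cdot x-\lambda(t-t_0)/2},&t\geq t_0.\end{cases}
$$
Until $\lambda$ is fixed, $C$ is independent of both $\lambda$ and $T$.

For a moving index, $\operatorname{sgn}(\theta\cdot u_k)D_k\rho\geq\lambda\rho/2$. Integrate $\operatorname{sgn}(\theta\cdot u_k)D_k(\rho f_k^2)$ over $\cO_T$ and sum over the moving indices. The outflow terms with $\theta\cdot u_k<0$ have the favourable sign, and the others are monitored. Hence
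$$
\frac\lambda2\int_{\cO_T}\rho|f'|^2\leq C\int_{\cO_T}\rho(|f|^2+|h|^2)+\|\rho^{1/2}y\|_2^2+e^{-\lambda(a+1)}\|f(T)\|_2^2 .
$$
By (\ref{static}), $\partial_t(\rho|f''|^2)\leq-\beta\rho|f''|^2+C\rho|f''|(|f'|+|h|)$. This gives $\int\rho|f''|^2\leq C\int\rho(|f'|^2+|h|^2)$. For large $\lambda$ we obtain
\begin{equation}\label{carl}
\|\rho^{1/2}f\|_2^2\leq\|\rho^{1/2}h\|_2^2+\|\rho^{1/2}y\|_2^2+e^{-\lambda(a+1)}\|f(T)\|_2^2 .
\end{equation}
On $(t_0,t_0+1)$ we have $\rho\geq e^{-\lambda(a+1/2)}$. Applying Lemma \ref{L1} from each time in this interval and averaging, we find
$$
\|f(T)\|_2^2\leq Ce^{\lambda(a+1/2)}\|\rho^{1/2}f\|_2^2+C\int_{t_0}^T\|h(t)\|_2^2\,dt .
$$
Insert (\ref{carl}) and fix $\lambda$ so large that $Ce^{-\lambda/2}\leq\frac12$. Then
$$
\|f(T)\|_2^2\leq C\int_0^Te^{-\beta(T-t)}\big(\|h(t)\|_2^2+\|y(t)\|_2^2\big)\,dt
$$
for every $T$. Integration in $T$ proves (\ref{det}).

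The same argument applies to the system with velocities $-u_k$ and matrix $B^T$, with $-\theta$ in place of $\theta$ and the valves as monitors. Let $\check\cC$ be its operator $\cC$. If $\phi\in L^2(\cO)$ vanishes for $t>T$ and $\psi(t)=\phi(T-t)$, then (\ref{adj}) shows that $\|\cA^*\phi\|_2=\|\check\cC\psi\|_2$. By (\ref{Clow}) and density, $\cA^*$ is bounded below. Thus $\cA$ is onto, and the linearization is stabilizable.
\end{proof}

\begin{remark}
For (\ref{binary}), suppose that $1$ is the only static index and that $A_{1j}^{1l}=0$ for all $j,l$. Then $B_{11}\leq-\sum_{ijl}A_{1l}^{ij}F_l$. So (\ref{static}) holds for small $\nu$ if the static particles take part in some collision and $F$ is bounded below by a positive constant.
\end{remark}

At a uniform steady state no optimal control is needed. Let $Q$ be given by (\ref{binary}), let $F=f_e$ be constant with positive entries $f_k^e$, and put $\Lambda_0=\operatorname{diag}(1/f_k^e)$. Then $\Lambda_0B$ is symmetric and negative semi-definite; see \cite{Yong08} and \cite[Lemma 1]{YY}. We say that a law $f^-=\Phi(f^+)$, possibly nonlinear and non-local in $x$, has \emph{gain at most $\kappa_0$} if $\Phi(0)=0$ and $\Phi$ is $\kappa_0$-Lipschitz for the sup norms over each time interval.

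\begin{corollary}\label{C4}
In this setting, suppose that no non-zero vector of $\ker B$ is supported on the static indices.

(i) There is $\kappa_0>0$ such that every law of gain at most $\kappa_0$ stabilizes (\ref{NL}) faster than $0$.

(ii) For each time-independent inflow $b$ with $\|b\|_\infty$ small, (\ref{model}) has a steady state $f_e+f_*$ with $f_*^-=b$ and $\|f_*\|_\infty\leq C\|b\|_\infty$. Every solution of (\ref{NL}) with this inflow and small $\|f_0\|_\infty$ is global and converges to $f_*$ exponentially in $L^\infty$.

If the condition on $\ker B$ fails, no boundary control stabilizes (\ref{NL}) faster than $0$.
\end{corollary}

\begin{proof}
Take the weights $p_k(x)=\alpha/f_k^e+e^{-u_k\cdot x}$ of \cite{YY}. For $\xi\in\R^n$ with moving part $\xi'$, the hypothesis gives $|\xi|^2\leq C(|\xi'|^2+|B\xi|^2)$. Hence, for large $\alpha$,
\begin{equation}\label{lyap}
\sum_k\big[2p_k\xi_k(B\xi)_k+(u_k\cdot\nabla p_k)\xi_k^2\big]\leq-c\alpha|B\xi|^2-c|\xi'|^2+C|\xi||B\xi|\leq-c'|\xi|^2 .
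\end{equation}
So the linearization without valves is $\nu$-stabilizable for some $\nu>0$. For $\mu\in\{0,\nu\}$, the operator $M$ formed with $B+\mu I$ is onto by Lemma \ref{L4} and injective by Lemma \ref{L1}. Lemma \ref{L2} and (\ref{mild}) now give, for the solutions of (\ref{LIN}),
\begin{equation}\label{iss}
\|e^{\mu t}f\|_\infty+\|e^{\mu t}f^+\|_\infty\leq C(\|f_0\|_\infty+\|e^{\mu t}b\|_\infty+\|e^{\mu t}h\|_\infty).
\end{equation}
This holds first when $b$ and $h$ vanish for large $t$. By causality it then holds for all data on every interval $(0,T)$, $T\leq\infty$.

For (i), map a pair $(f,f^+)$ to the solution and outflow of (\ref{LIN}) with $b=\Phi(f^+)$ and $h=N(x,f)$. By (\ref{quad}) and (\ref{iss}) with $\mu=\nu$, this is a contraction of a small ball if $\kappa_0$ and $f_0$ are small.

For (ii), the same argument with $\mu=0$ gives a global solution with $\|f\|_\infty\leq C(\|f_0\|_\infty+\|b\|_\infty)$. If $f$ and $g$ are small solutions with the same inflow, (\ref{iss}) with $\mu=\nu$ on finite intervals gives
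$$
\|f(t)-g(t)\|_\infty\leq Ce^{-\nu t}\|f(0)-g(0)\|_\infty .
$$
Taking for $g$ the time translates of $f$ shows that $f(t)$ converges in $L^\infty$. The limit $f_*$ is a stationary solution. By the last inequality it attracts all small solutions, and the choice $f_0=0$ gives its bound.

Finally, let $0\neq\xi\in\ker B$ be supported on the static indices. Then $\xi^T\Lambda_0B=0$, so $\xi^T\Lambda_0f(t,x)$ is independent of $t$ for every controlled linear solution. This contradicts (\ref{lininf}), which was derived from (c) without Assumption \ref{A1}.
\end{proof}

\section{Applications to the 2-D coplanar model}
Let $\Omega=(0,1)^2$ and $U,\sigma>0$. The coplanar model has
$$
u_1=-u_2=(U,0),\qquad u_3=-u_4=(0,U),\qquad Q(\tilde f)=\sigma(\tilde f_3\tilde f_4-\tilde f_1\tilde f_2)(1,1,-1,-1)^T .
$$
By Theorem \ref{T3} with $\theta=(1,1)$, each of its bounded steady states can be locally stabilized at any rate, with valves on the left and bottom edges and monitors on the other two.

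From now on $F=f_e$ is uniform and positive. Let $\alpha>0$ be any constant for which the left-hand side of (\ref{lyap}) is uniformly negative definite. The rule of \cite[Corollary 2]{YY} is
\begin{equation}\label{rule}
\sum_k\int_{\partial\Omega}p_k\,(u_k\cdot\mathbf n)f_k^2\,d\sigma\geq0 .
\end{equation}
The laws proposed there are
\begin{equation}\label{YYlaw}
f_3(t,x_1,0)=k_2f_2(t,0,3x_1-1)+k_3f_4(t,x_1,0),\qquad\tfrac13<x_1<\tfrac23,
\end{equation}
with zero inflow otherwise. With $\bar p_k=1+\alpha/f_k^e$, they satisfy (\ref{rule}) if
\begin{equation}\label{gains}
k_3=0,\ \ \bar p_3k_2^2\leq3\bar p_2,\qquad\text{or}\qquad2\bar p_3k_2^2\leq3\bar p_2,\ \ 2\bar p_3k_3^2\leq\bar p_4 .
\end{equation}
These gains need not be small, so Corollary \ref{C4} does not cover them.

\begin{theorem}\label{T5}
Under (\ref{gains}), the law (\ref{YYlaw}) stabilizes the nonlinear coplanar model faster than $0$.
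\end{theorem}

\begin{proof}
Let $f$ solve (\ref{LIN}) with this law, where $f_0$ and $h$ are bounded and $h$ vanishes for large $t$. Put $X=\|f_0\|_\infty+\|h\|_\infty$. By (\ref{lyap}) and (\ref{rule}), $f\in L^2(\cO)$ and $\|f(t)\|_2\leq CX$. We claim that $\|f\|_\infty+\|b\|_\infty\leq CX$.

For a function $\phi$ on $\R^3$ or on a plane, and a subspace $V$ parallel to its domain, put $[\phi]_V=\|m_V\phi\|_\infty$ with $p=2$. This is equivalent to the essential supremum of the $L^2$-norms of $\phi$ on unit balls in the cosets of $V$. By Fubini's theorem, $[\phi]_{V'}\leq C[\phi]_V$ if $V\subset V'$. We know that $[f]_{\R^3}\leq CX$.

Let $\pi(t,x_1,x_2)=(t-x_2/U,x_1,0)$ be the projection along $e_3$ onto the plane $\Pi=\{x_2=0\}$. Only the component $b_3$ of the inflow is non-zero, and $|Eb(z)|\leq|b_3(\pi z)|$. As shown in the proof of Corollary \ref{C4}, $M$ is invertible on $L^2(\cO)$. So (\ref{point}) and (\ref{mild}) give
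\begin{equation}\label{c1}
[f]_V\leq C(X+[b_3]_{\pi V}).
\end{equation}
For $k=2,4$ the inflow vanishes, so $|f_k^+(z)|\leq CX+C\int_0^{1/U}|f(z-se_k)|\,ds$. Hence, for a subspace $W$ parallel to the outflow wall,
\begin{equation}\label{c2}
[f_k^+]_W\leq C(X+[f]_{W+\R e_k}).
\end{equation}
Put $\iota(t,x_1,0)=(t,0,3x_1)$, $W_0=\R\pi e_4=\R(1,0,0)$ and $W_1=\R\pi e_2=\R(1,-U,0)$. For $W\subset\Pi$, the relations (\ref{YYlaw}), (\ref{c1}) and (\ref{c2}) yield
\begin{equation}\label{c3}
\begin{gathered}
{}[b_3]_W\leq C([f_2^+]_{\iota W}+[f_4^+]_W),\\
[f_2^+]_{\iota W}\leq C(X+[b_3]_{\pi\iota W+W_1}),\qquad[f_4^+]_W\leq C(X+[b_3]_{W+W_0}).
\end{gathered}
\end{equation}
The first line and (\ref{c2}) give $[b_3]_\Pi\leq C(X+[f]_{\R^3})\leq CX$. Since $\pi\iota W_0=\pi\iota W_1=W_0$ and $W_0+W_1=\Pi$, it follows from (\ref{c3}) that
$$
[b_3]_{W_1}+[f_2^+]_{\iota W_0}\leq CX .
$$

Next consider $V=\operatorname{span}(e_3,e_4)=W_0+\R e_4$. By (\ref{mild}) and (\ref{gain}), $[f_1]_V+[f_2]_V\leq C(X+[f]_{\R^3})\leq CX$. For fixed $x_1$ let $\mathcal E(t)=\int_0^1(p_3f_3^2+p_4f_4^2)\,dx_2$. We use (\ref{lyap}) with $\xi=(0,0,f_3,f_4)$, and $2\bar p_3k_3^2\leq\bar p_4$ at $x_2=0$. For almost every $x_1$ this gives
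$$
\mathcal E'+c\,\mathcal E\leq C\int_0^1(f_1^2+f_2^2+|h|^2)\,dx_2+C\,1_{(1/3,2/3)}(x_1)\,f_2(t,0,3x_1-1)^2 .
$$
The right-hand side has integral at most $CX^2$ over each unit time interval. Thus $\mathcal E\leq CX^2$ and $[f]_V\leq CX$. By (\ref{c2}) and (\ref{c3}), $[b_3]_{W_0}\leq CX$. Now (\ref{c3}) with $W=\{0\}$ gives $\|b_3\|_\infty\leq CX$, and (\ref{c1}) with $V=\{0\}$ proves the claim.

By causality the claim holds on every $(0,T)$, with the same constant. Apply it to $e^{\nu t}f$, which obeys the same law and has source $e^{\nu t}h+\nu e^{\nu t}f$. For small $\nu>0$ the last term is absorbed, so
$$
\|e^{\nu t}f\|_\infty+\|e^{\nu t}b\|_\infty\leq C(\|f_0\|_\infty+\|e^{\nu t}h\|_\infty).
$$
By (\ref{quad}), the contraction principle with $h=N(x,f)$ completes the proof.
\end{proof}

The rule (\ref{rule}) alone does not imply nonlinear stability. Let $k_0=2e^{\sigma f_2^e/U}$ and $\lambda\geq k_0^2e^U$. Consider the law
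\begin{equation}\label{bad}
f_1(t,0,x_2)=k_0f_1\big(t,1,\tfrac12+\lambda(x_2-\tfrac12)\big),\qquad|x_2-\tfrac12|<\tfrac1{2\lambda},
\end{equation}
with zero inflow otherwise.

\begin{theorem}\label{T6}
The law (\ref{bad}) satisfies (\ref{rule}), so the linearization decays exponentially in $L^2$. Nevertheless, for all $\varepsilon,A>0$ there is $f_0\in C_c^\infty(\Omega)$ with $\|f_0\|_\infty=\varepsilon$ such that the nonlinear solution satisfies $\|f(t)\|_\infty\geq A$ at some time.
\end{theorem}

\begin{proof}
The rule holds because $\bar p_1k_0^2/\lambda\leq e^{-U}\bar p_1\leq p_1(1,x_2)$.

Choose $j$ with $2^j\varepsilon\geq A+1$ and put $T=j/U$. Let $f_0=(a_0,0,0,0)^T$, where $0\leq a_0\leq\varepsilon$ is smooth, equals $\varepsilon$ near the centre of the square, and vanishes outside the disc of radius $r$ about the centre. Let $a$ solve $D_1a=-\sigma f_2^ea$ with initial value $a_0$ and the law (\ref{bad}). The characteristic through the centre returns there after the time $1/U$, and $a$ is then doubled. Hence $a(T)=2^j\varepsilon$ on an open set. Also $a\neq0$ only where $x_1-Ut-\frac12$ is within $r$ of an integer. So the integral of $a$ along any characteristic of direction $e_2$, $e_3$ or $e_4$ in $\cO_T$ is at most $Cr$. Here and below $C$ is independent of $r$.

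Put $g=(a,0,0,0)^T$. Since $Q(f_e+g)=-\sigma f_2^ea\,(1,1,-1,-1)^T$, the difference $w=f-g$ satisfies
$$
Dw=Q(f_e+g+w)-Q(f_e+g)-\sigma f_2^ea\,(0,1,-1,-1)^T,\qquad w(0)=0,
$$
and the law (\ref{bad}). A backward characteristic passes through the feedback at most $j$ times. Therefore, as long as $\|w\|_\infty\leq1$ and $t\leq T$,
$$
\|w(t)\|_\infty\leq Cr+C\int_0^t\|w(s)\|_\infty\,ds .
$$
For small $r$, Gronwall's inequality shows that the solution exists on $[0,T]$ with $\|w\|_\infty\leq1$. Thus $\|f(T)\|_\infty\geq A$.
\end{proof}

\section{Concluding remarks}
For discrete-velocity models with controlled inflow, local stabilization in the sup norm follows from a linear property in $L^2$, and under Assumption \ref{A1} it is equivalent to that property. A particular $L^2$-stabilizing law may fail, but the sampled optimal law always works.

Three restrictions remain. The results are local, and we give no estimate of the basin of attraction in terms of the collision frequency. The laws (\ref{law}) and (\ref{olaw}) are sampled and infinite-dimensional. Finally, the uncontrolled part of the boundary has prescribed inflow. Reflecting walls bend the characteristics, and Lemma \ref{L2} does not cover them.

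\appendix
We prove Lemma \ref{L1}. In chord coordinates, $J$ and $E$ are restrictions of damped translations. Hence
$$
\|(Jf_0)(t)\|_p\leq C\|f_0\|_p,\qquad\|(Eb)(t)\|_p\leq C\|b\|_p,\qquad\|(G\phi)(t)\|_p\leq C\int_0^t\|\phi(s)\|_p\,ds .
$$
All three functions are continuous in $t$ with values in $L^2(\Omega)$, by continuity of translations. The $j$-th power of $G(B+I)$ has norm at most $(CT)^j/j!$ for the norm $\sup_{t\leq T}\|\cdot\|_p$. So the Neumann series solves (\ref{mild}), uniquely and with the stated bound. Each component of the solution is absolutely continuous along almost every characteristic, which justifies the energy identities used above. An outflow value is a damped initial or inflow value plus an integral along a chord. Chord coordinates and H\"older's inequality therefore give the bound on $f^+$. This proves (i).

For (ii), let $X=\|f_0\|_\infty+\|b\|_\infty$, and map $f$ to the solution of (\ref{LIN}) with $h=N(x,f)$. By (i) and (\ref{quad}), this is a contraction of the ball of radius $2C_TX$ in $L^\infty(\cO_T)$ when $X$ is small. At the fixed point $\|h\|_\infty\leq CX^2$, so (i) gives the comparison with the linear solution. Uniqueness among bounded solutions follows from Gronwall's inequality.

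For the laws of Section IV, note that on a time interval shorter than $1/U$ the term $Eb$ does not contribute to the outflow. The inflow is then expressed through $f_0$ and $G^+$, and the norm of $G^+$ on $L^\infty$ tends to zero with the length of the interval. The contraction principle again gives a unique local solution, which continues as long as it stays bounded. In the linear case the time step is independent of the data, and the solution is global.

\end{document}
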